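# A Note on Polynomial Kernel Classifiers without the Hinge Loss

Claude

*Autonomous unpublished manuscript*

Support vector machines with polynomial kernels learn at a polynomial rate under the Tsybakov and geometric noise conditions, with no smoothness assumption. We determine how far this extends to other calibrated convex losses. When the degree and the regularization parameter are prescribed in advance, it extends exactly to the losses that are affine on some interval $[-t_0,t_0]$ and minimal at $t_0$. For any other loss, the worst-case excess misclassification error does not tend to zero, even for separated classes with bounded label noise. We then allow arbitrary tuning of the degree and of a regularization parameter in $(0,1]$. Under bounded label noise and the geometric noise condition with a sufficiently large constant, the best worst-case rate from $m$ samples has exact order $1/\log^* m$ for every differentiable loss of polynomial growth, including the least squares and logistic losses. For the exponential loss it has exact order $\log\log m/\log m$.

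## 1 Introduction

Most learning rates for kernel classifiers rest on the smoothness of a target function. The geometric noise condition of Steinwart and Scovel (2007) is an exception, since it limits only the mass near the decision boundary. Tong (2016) showed that it yields polynomial rates for support vector machines (SVMs) with polynomial kernels. In this note we ask whether the hinge loss can be replaced in that result, and we compute the price of replacing it.

Let $X=\{\mathbf x\in\mathbb R^n: x_i\ge0,\ \sum_i x_i\le1\}$, and let $\rho$ be a distribution on $X\times\{-1,1\}$ with marginal $\rho_X$. Put $f_\rho(\mathbf x)=\mathbb E(y|\mathbf x)$. Bayes' rule is $f_c=\operatorname{sgn}f_\rho$, where $\operatorname{sgn}0=1$. The excess misclassification error of a function $f$ is
$$\Delta(f):=\int_{\{\operatorname{sgn}f\ne f_c\}}|f_\rho|\,d\rho_X .$$

By a *loss* we mean a convex function $\phi:\mathbb R\to[0,\infty)$ with $\phi(0)=1$ that is differentiable at $0$ and has $\kappa:=-\phi'(0)>0$. Up to normalization, these are the calibrated convex losses (Bartlett, Jordan, & McAuliffe, 2006). The kernel $K_d(\mathbf x,\mathbf x')=(1+\mathbf x\cdot\mathbf x')^d$, $d\ge1$, reproduces the space $\mathcal H_d$ of polynomials of degree at most $d$, whose norm we denote by $\|\cdot\|_d$. Given $m$ independent samples from $\rho$, we study
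$$\hat f=f_{\mathbf z,\lambda,d}:=\arg\min_{f\in\mathcal H_d}F(f),\qquad F(f):=\frac1m\sum_{i=1}^m\phi(y_if(\mathbf x_i))+\lambda\|f\|_d^2. \tag{1.1}$$

For the hinge loss $(1-t)_+$, Tsybakov exponent $q$, and geometric noise exponent $\alpha$, Tong (2016, theorem 2) takes $d=m^\vartheta$ and $\lambda=e^{-3(n+2)d}$ and obtains, with confidence $1-\delta$,
$$\Delta(\hat f)\le C\log(2/\delta+1)\,m^{-\alpha\vartheta},\qquad \vartheta=\frac{q+1}{(n+1)(q+1)+\alpha(q+2)}. \tag{1.2}$$
Later rates under such conditions, by Zeng, Wu, Lin, and Zhou (2019) for polynomials and by Hamm and Steinwart (2021) for gaussian kernels, also use the hinge loss. Other convex losses have been treated under smoothness assumptions (Tong, Chen, & Peng, 2008; Xiang & Zhou, 2009; Lin, Zeng, & Chang, 2017).

In the negative direction, Long and Servedio (2010) and Ben-David, Loker, Srebro, and Sridharan (2012) show that minimizing a convex loss can produce a poor linear classifier. The latter authors also find the hinge loss essentially the best in their setting. These results concern a fixed hypothesis space, and they leave open whether raising the degree removes the difficulty. We know of no earlier lower bound for scheme 1.1 that holds under arbitrary tuning.

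Theorem 1 characterizes the losses for which equation 1.2 survives. For every other loss, no prescribed sequence of parameters gives any uniform rate. Theorem 2 allows $d$ and $\lambda\in(0,1]$ to be tuned in any way. Under bounded label noise and the geometric noise condition with a large enough constant, it gives the exact worst-case order $1/\log^*m$ for the least squares and logistic losses, and $\log\log m/\log m$ for the exponential loss. Here $\log^*m$ is the number of logarithms needed to bring $m$ down to at most $1$.

Several of our ideas have precedents. The three-point configuration of section 2 is in the spirit of the examples of Long and Servedio. Stacking obstructions at tower-separated scales goes back to Gowers (1997). The upper bounds use the energy increment argument of the regularity lemma, which Błasiok, Gopalan, Hu, Kalai, and Nakkiran (2023) applied to loss minimizers over nested classes. Our main new device is a set of very light noisy atoms that keeps $\hat f$ almost affine on the three points over a long range of degrees, whatever the value of $\lambda$.

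## 2 Definitions and Preliminaries

Let $\tau_{\mathbf x}$ be the distance from $\mathbf x$ to $\{\mathbf x'\in X:f_\rho(\mathbf x)f_\rho(\mathbf x')\le0\}$, taken to be infinite if this set is empty.

**Definition 1.** *The distribution $\rho$ has Tsybakov exponent $q$, respectively geometric noise exponent $\alpha>0$, if for all $t>0$,*
$$\rho_X\{|f_\rho|\le t\}\le\hat c_qt^q, \tag{2.1}$$
$$\int_X|f_\rho(\mathbf x)|e^{-\tau_{\mathbf x}^2/t}d\rho_X\le c_\alpha t^\alpha. \tag{2.2}$$
*We write $\rho\in\mathcal S(h,\tau)$ if $|f_\rho(\mathbf x)|\ge h$ and $\tau_{\mathbf x}\ge\tau$ almost everywhere.*

Members of $\mathcal S(h,\tau)$ satisfy both conditions for every $q$ and $\alpha$, with $\hat c_q=h^{-q}$ and $c_\alpha=(\alpha/(e\tau^2))^\alpha$. All our examples lie in such a class.

For $t\ge0$, put $\Psi(t)=\max\{\phi(t),\phi(-t)\}-1$. This function is convex and strictly increasing, with $\Psi(0)=0$ and $\Psi(t)\ge\kappa t$. For $0\le h\le1$, put
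$$\Phi_h(t)=\tfrac{1+h}2\phi(t)+\tfrac{1-h}2\phi(-t).$$
If $0<h<1$, then $\Phi_h$ has a largest minimizer $t_h>0$.

**Definition 2.** *A loss is hinge-like if, for some $t_0>0$, it is affine on $[-t_0,t_0]$ and attains its minimum at $t_0$. It has polynomial growth if $\Psi(t)\le t^p$ for some $p\ge1$ and all $t\ge2$. A number $h\in(0,1)$ is admissible if $\phi$ is strictly decreasing on $(-\infty,t_h+3\theta]$ for some $\theta>0$.*

**Lemma 1.** *If $\phi$ is not hinge-like, every sufficiently small $h$ is admissible. If $\phi$ is differentiable, every $h\in(0,1)$ is admissible.*

**Proof.** Let $t_0\ge0$ be maximal such that $\phi$ is affine on $[-t_0,t_0]$. If $\phi$ is not hinge-like, it is strictly decreasing on $(-\infty,t']$ for some $t'>t_0$. Fix $a\in(t_0,t')$. Since $\phi(a)+\phi(-a)>2$, we have $\Phi_h(a)>\Phi_h(0)$ for small $h$, and hence $t_h<a$. The second claim follows from $(1+h)\phi'(t_h)=(1-h)\phi'(-t_h)<0$. ∎

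We shall often use
$$F(\hat f)\le F(0)=1,\qquad \|1\|_d=1,\qquad \|fg\|_{d+d'}\le\|f\|_d\|g\|_{d'}. \tag{2.3}$$
The last inequality holds because $K_{d+d'}=K_dK_{d'}$ (Aronszajn, 1950).

Our examples are supported on finitely many atoms of the edge $\{(x,0,\dots,0)\}$, which we identify with $[0,1]$. Off the atoms we let $f_\rho$ be the Bayes label of a nearest atom. At each atom, $\tau_{\mathbf x}$ is then at least half the least distance between atoms with opposite Bayes labels. Since monomials are orthogonal in $\mathcal H_d$, the minimizer $\hat f$ depends only on $x$, and
$$\Big\|\sum_j a_jx^j\Big\|_d^2=\sum_j a_j^2\Big/\binom dj. \tag{2.4}$$
For $E\subset[0,1]$, write $F_E(f)=\frac1m\sum_{x_i\in E}\phi(y_if(x_i))$.

For the lower bounds, we fix an admissible $h$ and its $\theta$. Positive constants $c,C$ then depend only on $\phi$ and $h$. Set
$$R=1+\frac{t_h+1}\theta,\qquad \gamma=\min\{\Phi_h(t_h+\theta)-\Phi_h(t_h),\ \phi(t_h+2\theta)-\phi(t_h+3\theta)\}>0,$$
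and $\beta=\min\{1,\gamma/(8\Psi((R+1)\theta))\}$.

**Definition 3.** *A lever with center $u_1$, width $\epsilon$, and weight $w$ consists of the atoms $u_0=u_1-R\epsilon$, $u_1$, and $u_2=u_1+\epsilon$. Their masses are $\beta w,w,w$, and their values of $f_\rho$ are $1,h,1$. We associate with it the affine functions*
$$\xi_1(x)=\theta(x-u_2)/\epsilon,\qquad \xi_2(x)=\theta(x-u_1)/\epsilon.$$

A lever is *well sampled* if the empirical masses of its four labeled points are within factors $1\pm\delta_0$ of their means. Here $\delta_0\le1$ is a constant fixed in the next proof. By Chebyshev's inequality, this fails with probability at most $C/(mw)$.

**Lemma 2.** *Let $E=\{u_0,u_1,u_2\}$ be a well-sampled lever. Suppose that $f(u_0)\ge0$ and that $\epsilon^2|f''|\le R^{-2}$ on $[u_0,u_2]$. Then there is $i\in\{1,2\}$ such that*
$$F_E(f)-F_E(f+\xi_iP)\ge\gamma w/4$$
*for every function $P$ with $P(u_i)=1$ and $0\le P(u_0)\le1$.*

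**Proof.** Taylor's formula gives $f(u_0)\le f(u_1)-R(f(u_2)-f(u_1))+1$. As $f(u_0)\ge0$, either $f(u_1)\ge t_h+\theta$ or $f(u_2)\le t_h+2\theta$.

In the first case take $i=1$, which lowers the value at $u_1$ by $\theta$ and keeps the value at $u_2$. In the second case take $i=2$, which raises the value at $u_2$ by $\theta$ and keeps the value at $u_1$. By convexity, the empirical gain is at least the gain obtained when starting from $t_h+\theta$, respectively $t_h+2\theta$. This is at least $\gamma w/2$ if $\delta_0$ is small.

At $u_0$, a nonnegative value is lowered by at most $(R+1)\theta$. By convexity again, this costs at most $2\beta w\Psi((R+1)\theta)\le\gamma w/4$. ∎

## 3 Prescribed Parameters

In this section $d$ and $\lambda$ are fixed before the distribution is chosen, as in equation 1.2.

**Theorem 1.** *(i) If $\phi$ is hinge-like, equation 1.2 holds for scheme 1.1 under equations 2.1 and 2.2, with the same $d$ and with $\lambda$ multiplied by $\kappa/t_0$.*

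*(ii) Otherwise, let $h$ be admissible. There are $c,\tau,m_0>0$ with the following property. For every $m\ge m_0$, $d\ge1$, and $\lambda>0$, some $\rho\in\mathcal S(h,\tau)$ gives $\Delta(\hat f)\ge c$ with probability at least $1/2$.*

**Proof.** (i) We have $\phi(t)\ge\phi(t_0)+\kappa t_0(1-t/t_0)_+$, with equality on $[-t_0,t_0]$. Consider the SVM objective with parameter $\lambda t_0/\kappa$. Its value at $\hat f/t_0$ is therefore at most its value at any $f_0\in\mathcal H_d$ with $|f_0|\le1$ on $X$. Tong's proof uses minimality only against two such functions, namely zero and the Bernstein polynomial of $f_c$. So it applies to $\hat f/t_0$.

(ii) Put $Q=2^{d/2}\lambda^{-1/2}$, and let $Q_0$ be a large constant. By equations 2.3 and 2.4,
$$|\hat f(z)|\le\lambda^{-1/2}(1+|z|^2)^{d/2},\qquad z\in\mathbb C. \tag{3.1}$$

Suppose first that $Q\ge Q_0d^4$. Let $\rho$ be a single lever with $u_2=1$, $\epsilon=Q^{-3/4}$, and $w=1/(2+\beta)$. Bernstein's inequality on the unit disc gives $\epsilon^2|\hat f''|\le\epsilon^2d^2Q\le Q_0^{-1/2}$ on $[0,1]$.

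For $P(x)=((1+x)/(1+u_i))^{d-1}$, equation 2.3 and $\epsilon d\le1$ give $\|\xi_iP\|_d\le C\epsilon^{-1}2^{-d/2}$. Thus $\sqrt\lambda\|\xi_iP\|_d\le CQ_0^{-1/4}$, and adding $\xi_iP$ to $\hat f$ raises the penalty by at most $CQ_0^{-1/4}$. If the lever is well sampled and $\hat f(u_0)\ge0$, lemma 2 contradicts the minimality of $\hat f$. Hence $\Delta(\hat f)\ge\beta w$ with probability at least $1-C/m$.

Now suppose that $Q<Q_0d^4$. Equation 3.1 gives $|\hat f(z)|\le Q(5/8)^{d/2}\le C$ for $|z|\le1/2$, so $|\hat f'|\le C$ on $[0,1/4]$. For a small constant $r$, put mass $1/4$ on the labeled point $(0,1)$ and mass $3/4$ on $(r,-1)$. With probability at least $1-C/m$, the second point has empirical mass at least $2/3$.

If both atoms are classified correctly, then $|\hat f|\le Cr$ at both. Choose $r$ so that all subgradients of $\phi$ on $[-2Cr,2Cr]$ are within $\kappa/4$ of $-\kappa$. The right derivative of $s\mapsto F(\hat f-s)$ at zero is then at most
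$$\tfrac13\cdot\tfrac54\kappa-\tfrac23\cdot\tfrac34\kappa-2\lambda\hat f(0)<0,$$
which is impossible. So $\Delta(\hat f)\ge1/4$. ∎

## 4 Lower Bounds

We now construct distributions that defeat all $d\ge1$ and all $\lambda\in(0,1]$ at once. Three lemmas are needed. The first lets us perturb $\hat f$ on a set $E$ without knowing its values elsewhere.

**Lemma 3.** *For $f_0,g\in\mathcal H_d$, $W>0$, and $E\subset[0,1]$,*
$$W\{F_E(\hat f)-F_E(\hat f+g)\}\le F_E(f_0)+(F-F_E)(f_0+Wg)-F(\hat f). \tag{4.1}$$

**Proof.** Let $u=(W\hat f+Wg+f_0)/(W+1)$. Convexity gives
$$(W+1)F_E(u)\le WF_E(\hat f+g)+F_E(f_0),$$
$$(W+1)(F-F_E)(u)\le W(F-F_E)(\hat f)+(F-F_E)(f_0+Wg).$$
Add these inequalities and use $F(u)\ge F(\hat f)$. ∎

The second lemma supplies localized polynomials of very small norm. Let $T_b$ be the Chebyshev polynomial of degree $b$. Write $[g]$ for the sum of the absolute values of the coefficients of $g$, and put $A=10^{11}$.

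**Lemma 4.** *For odd $b$ and $v\in[1/2,1]$, let*
$$P_{b,v}(x)=\Big(1-\Big(\frac xv-1\Big)^2\Big)^b\Big(\frac{T_b(x-v)}{b(x-v)}\Big)^4,\qquad U_b(x)=\sum_{k=b}^{4b}\binom{4b}kx^k(1-x)^{4b-k}.$$
*Then $P_{b,v}(v)=1$, $|1-U_b|\le e^{-b/2}$ on $[1/2,1]$, and*
$$0\le P_{b,v}(x)\le e^{-b(x-v)^2}\min\{1,(b|x-v|)^{-4}\},\qquad x\in[0,1]. \tag{4.2}$$
*If $d\ge Ab$ and $\deg g\le b$, then $\|gP_{b,v}\|_d\le30^{-b}[g]$ and $\|U_b\|_d\le30^{-b}$.*

**Proof.** For odd $b$, we have $|T_b'(0)|=b$ and $|T_b(t)|\le\min\{1,b|t|\}$ on $[-1,1]$. This gives the pointwise claims on $P_{b,v}$. The pointwise claim on $U_b$ is Hoeffding's inequality.

Both $gP_{b,v}$ and $U_b$ contain only powers $x^j$ with $b\le j\le8b$, and for these $\binom dj\ge\binom db\ge A^b$. Moreover, $[\,\cdot\,]$ is submultiplicative and $[T_b]\le3^b$. So $[P_{b,v}]\le(8\cdot6^4)^b$ and $[U_b]\le3^{4b}$. The norm bounds now follow from equation 2.4. ∎

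Let $\sigma=(1-h)/(4+2\beta)$, the proportion of negative labels in a lever.

**Definition 4.** *A fence on $I=[a-\ell,a+\ell]$ with parameters $M$ and $\nu$ consists of the atoms $a+\ell\cos(\pi j/M)$, $0\le j\le M$, called posts. Each post has mass $2\nu/\sigma$ and has label $-1$ with probability $\sigma$. A post is good if both labels have empirical mass at least $\nu$ there.*

**Lemma 5.** *Let $k$ be an integer with $1\le k\le M/2$. Except with probability $(M+1)(8e^{-m\nu/4})^k$, any $2k$ consecutive posts include $k$ good ones. On this event, for all $d\le M/40$ and $\lambda>0$,*
$$\max_I|\hat f|\le2(4e)^k\Psi^{-1}(1/\nu).$$

**Proof.** There are at most $(M+1)8^k$ ways to choose $2k$ consecutive posts, $k$ posts among them, and one label at each of these. The chosen labeled points have total mass at least $2k\nu$. By Chernoff's bound, their empirical mass is below $k\nu$ with probability at most $e^{-km\nu/4}$. This proves the first claim.

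At a good post, $F(\hat f)\le1$ gives $|\hat f|\le\Psi^{-1}(1/\nu)$. Let the trigonometric polynomial $\hat f(a+\ell\cos\zeta)$ attain its maximum modulus $H$ at $\zeta_0\in[0,\pi]$. Take $2k$ consecutive nodes $\pi j/M$ whose span contains $\zeta_0$. Interpolate at $k$ good ones by an algebraic polynomial in $\zeta$ of degree $k-1$.

By Bernstein's inequality, the $k$th derivative in $\zeta$ is bounded by $d^kH$. So the interpolation error at $\zeta_0$ is at most
$$\frac{d^kH}{k!}\Big(\frac{2k\pi}M\Big)^k\le\Big(\frac{2\pi ed}M\Big)^kH\le\frac H2.$$
The Lagrange basis polynomials at $\zeta_0$ have absolute sum at most
$$\sum_{i=1}^k\frac{(2k)^{k-1}}{(i-1)!\,(k-i)!}=\frac{(4k)^{k-1}}{(k-1)!}\le(4e)^k.$$
The second claim follows. ∎

Bernstein's inequality also gives, on the middle half of $I$,
$$|\hat f^{(r)}|\le C(d/\ell)^r\max_I|\hat f|,\qquad r=1,2. \tag{4.3}$$

We first dispose of very small and very large degrees. Call a *core* any finite collection of atoms in $[0.7,1]$ with $f_\rho\ge h$ and total mass at most $1/2$. Let $m$ be large. Given an integer $D\ge1$ and an odd $b_0\in[m^{2/3},m]$, we *complete* a core to a distribution by adding two groups of atoms:

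- The *sparse atoms* are $\lfloor b_0/100\rfloor$ zeros of $T_{b_0}$ in $[0.6,0.65]$. Each has mass $1/m$ and $f_\rho=h$. There are enough zeros, since consecutive zeros are at most $\pi/b_0$ apart.
- The *alternating atoms* are $D+2$ equally spaced points from $0.5$ to $0.55$. They have noiseless alternating labels and share the remaining mass equally.

The completed distribution belongs to $\mathcal S(h,1/(40D+40))$.

**Proposition 1.** *For a completed core, $\Delta(\hat f)\ge1/(3D+6)$ whenever $d\le D$. With probability $1-o(1)$, uniformly in the core, $\Delta(\hat f)\ge cb_0/m$ for all $d\ge Ab_0$ and $\lambda\le1$.*

**Proof.** A function that classifies all alternating atoms correctly has a nonzero divided difference of order $D+1$ on them. This proves the first claim.

Let $v$ be a sparse atom that is sampled exactly once, with label $-1$, and suppose that $\hat f(v)\ge0$. Put
$$L_v(x)=\frac{T_{b_0}(x)}{(x-v)T_{b_0}'(v)},\qquad g=-\theta L_vP_{b_0,v},\qquad W=m^2.$$
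Since $|T_{b_0}'(v)|\ge b_0$, synthetic division gives $[L_v]\le3^{b_0}$. The polynomial $g$ vanishes at the other sparse atoms, and all remaining atoms are at distance at least $0.05$ from $v$. For large $m$, lemma 4 thus gives $W\|g\|_d\le1$, and $W|g|\le1$ at every atom other than $v$.

Apply equation 4.1 with $E=\{v\}$ and $f_0=0$. By convexity, its left side is at least $m(1-\phi(\theta))$. Its right side is at most $2+\Psi(1)$. This is impossible for large $m$, so $v$ is misclassified.

The number of such atoms $v$ has mean at least $cb_0$. Replacing one sample changes it by at most $2$, so its variance is at most $2m$ by the Efron–Stein inequality. Chebyshev's inequality completes the proof. ∎

For the intermediate degrees, suppose first that $\phi$ has polynomial growth with exponent $p$. Fix $G\ge1$ with $8e^{-G/4}\le e^{-10(p+1)}$. Consider numbers $H,w$ and odd integers $M,b$ satisfying
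$$\Psi(H)\le\frac mG,\quad M\le H^p,\quad \max\{MH^{-1/20},\,4(p+1)\log^3H\}\le b\le M,\quad w\ge\frac1{\log H}. \tag{4.4}$$
A *block* occupies an interval $I\subset[0.7,1]$ of half-length $\ell=1/\log H$. It consists of a fence with parameters $M$ and $\nu=1/\Psi(H)$, together with a lever centered at the midpoint of $I$, of weight $w$ and width $\epsilon=\ell/(MH^{2/3})$.

**Proposition 2.** *Let $H$ exceed a sufficiently large constant, and let the restriction of $\rho$ to $I$ be a block. With probability at least $1-CH^{-1/10}$, we have $\hat f(u_0)<0$ for all $Ab\le d\le M/40$ and $\lambda\le1$.*

**Proof.** Apply lemma 5 with $k=\lceil(\log H)/10\rceil$. Except with probability $2/H$, it gives $\max_I|\hat f|\le CH^{5/4}$. By equation 4.3, $\epsilon^2|\hat f''|\le CH^{-1/12}$ on $[u_0,u_2]$. Since $m\ge\kappa H$, the lever is well sampled except with probability $C(\log H)/H$.

Let $g_i=\xi_iP_{b,u_i}$ for $i=1,2$, and let $W=\log^2H$. These do not depend on $d$ or $\lambda$. The $j$th post $v_j$ satisfies $|v_j-u_i|\ge|M-2j|\ell/(2M)\ge\epsilon$. Equation 4.2 therefore gives
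$$|g_i(v_j)|\le\frac{2\theta}{\epsilon b^4|v_j-u_i|^3}\le\frac{16\theta H^{2/3}}{|M-2j|^3}\Big(\frac M{b\ell}\Big)^4.$$
It follows that $\sum_jW|g_i(v_j)|\le CH^{13/15}\log^6H\le H^{9/10}$.

By convexity, $\Psi(s)\le s\Psi(H)/H$ for $0\le s\le H$. Hence the quantity
$$\frac1m\sum_{l:\ x_l\text{ is a post in }I}\Psi(W|g_i(x_l)|)$$
has mean at most $CH^{-1/10}$. Except with probability $CH^{-1/10}$, it is at most $1$ for both $i$.

On $[0,1]\setminus I$ we have $P_{b,u_i}\le e^{-b\ell^2/4}\le H^{-p-1}$, while $W/\epsilon\le H^{p+2/3}\log^3H$. So $W|g_i|\le1$ there. Likewise, lemma 4 gives $W\|g_i\|_d\le1$.

Now apply equation 4.1 with $E$ the lever, $f_0=0$, and $g=g_i$. Its right side is at most $3+\Psi(1)$. If $\hat f(u_0)\ge0$, lemma 2 makes its left side at least $(\gamma/4)\log H$ for one of the two values of $i$. This is impossible for large $H$. ∎

When $H=M^{20}$, a single block covers the degrees from order $\log^3M$ up to order $M$. This is the source of the iterated logarithm.

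**Proposition 3.** *Let $\phi$ have polynomial growth, and let $h$ be admissible. There are $c,\tau>0$ such that, for every large $m$, some $\rho\in\mathcal S(h,\tau)$ gives, with probability at least $1/2$,*
$$\inf_{d\ge1,\ 0<\lambda\le1}\Delta(f_{\mathbf z,\lambda,d})\ge c/\log^*m.$$

**Proof.** We choose a small constant $c_0$, then a large constant $D$, and then let $m$ be large. Take an odd $b_0\in[c_0m/2,c_0m]$, and put $D_1=Ab_0$ and $H_*=\Psi^{-1}(m/G)$. As long as $D_j>D$, define
$$M_j=40D_j+1,\qquad H_j=\min\{H_*,M_j^{20}\},\qquad D_{j+1}=Ab_j,$$
where $b_j$ is the least odd integer obeying the lower bound in equation 4.4 for $M_j$ and $H_j$.

For small $c_0$ we have $M_1\le m/G\le H_*^p$. By induction, $M_j\le H_j^p$ and
$$D_{j+1}\le C\max\{D_jH_*^{-1/20},\ \log^3D_j\}\le D_j^{1-1/(40p)}. \tag{4.5}$$
Let $J$ be the last index with $D_J>D$. A step at which the first entry of the maximum dominates divides $D_j$ by at least $m^{1/(40p)}$, so there are at most $40p$ such steps. Any two of the other steps take $D_j$ below $\log D_j$. Therefore $J\le C\log^*m$.

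Equation 4.5 also gives $\sum_j1/\log H_j\le40p^2/\log D$. Set $w_j=1/\log H_j+1/(30J)$, so that equation 4.4 holds for every $j$. For large $D$, the $J$ blocks fit in disjoint subintervals of $[0.7,1]$, and their levers have total mass at most $1/4$. Their fences have total mass at most
$$C\sum_jM_j\max\{1/m,M_j^{-20}\}\le C(c_0+1/D)\le1/4.$$
The blocks thus form a core, which we complete using $D$ and $b_0$.

The failure probabilities in proposition 2 sum to at most $C/\log D\le1/4$. When no failure occurs, every $d\in[D_{j+1},D_j]$ and $\lambda\le1$ give $\Delta(\hat f)\ge\beta w_j\ge\beta/(30J)$. Proposition 1 covers $d\le D$ and $d\ge D_1$. ∎

For the exponential loss, a lever works only over a short range of degrees. We then need many light levers, and the choice $f_0=0$ in lemma 3 becomes too crude.

**Proposition 4.** *For $\phi(t)=e^{-t}$ and any $h\in(0,1)$, the conclusion of proposition 3 holds with $\log^*m$ replaced by $L:=\log m/\log\log m$.*

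**Proof.** *Step 1: the fence.* Put a fence of total mass $1/4$ on $I=[0.7,1]$, with $M=\lfloor c_0m/L\rfloor$, and let $k=\lceil(\log\log m)/10\rceil$. If $c_0$ is a small constant, the event of lemma 5 has probability $1-o(1)$. We claim that on this event,
$$H:=\max_I|\hat f|\le C(\log d)^{5/4},\qquad 2\le d\le M/40. \tag{4.6}$$
For $d\ge\sqrt m$, this follows from lemma 5. For smaller $d$, Bernstein's inequality shows that $|\hat f|\ge H/2$ on an interval of length $1/(2d)$ in the variable $\zeta$. That interval contains at least $M/(20d)$ good posts, each contributing at least $\nu e^{H/2}$ to $F(\hat f)\le1$. Hence $e^{H/2}\le Cd$, which proves the claim.

*Step 2: the levers.* Let $b_1$ be a large odd constant. The constants $c,C$ in steps 2 to 4 do not depend on it. Put $s_j=\log b_j$, and let $b_{j+1}$ be the least odd integer not below $b_js_j^{1/20}$. We may assume $s_1^{1/20}\ge e$, so that $s_j\ge s_1+j-1$ and $s_{j+1}\le2s_j$.

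Let $J$ be the last index with $Ab_J\le M/40$. At most $\sqrt{\log m}$ indices have $s_j\le\sqrt{\log m}$, and for the others $s_{j+1}-s_j\ge(\log\log m)/40$. Thus $J\le CL$.

For $j\le J$, place a lever with center $0.8+1/(10j)$ and with
$$\epsilon_j=\frac1{b_js_j^{3/4}},\qquad w_j=\frac1{40}\Big(\frac1{j^2}+\frac1J\Big).$$
Shift each lever by an arbitrarily small amount if necessary to avoid the posts. The fence and the levers form a core. Complete it with $D=Ab_1$ and the largest odd $b_0\le M/(40A)$.

By *level $i$* we mean lever $i$, together with the alternating atoms when $i=1$. The atoms of level $i$ are at least $\epsilon_i$ apart and have total mass at most $Cw_i$. They lie at distance at least $c/i^2$ from the other levels and from the sparse atoms.

*Step 3: the sample.* On a post or a whole lever, the constant with the least expected loss is $t^*=\frac12\log\frac{1-\sigma}\sigma$. On the center of a lever it is $t_h$. Let one of these sets have empirical label masses $p_\pm$, and let $t$ be its constant. The empirical loss of $t$ on the set exceeds the infimum over all constants by
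$$\big(\sqrt{p_+e^{-t}}-\sqrt{p_-e^{t}}\big)^2.$$
We call this the *defect* of the set. Its mean is at most $C/m$, because $e^{-t}\mathbb Ep_+=e^t\mathbb Ep_-$ and $\mathbb E(\sqrt{p_\pm}-\sqrt{\mathbb Ep_\pm})^2\le1/m$.

Let $N_j$ be the set of posts within distance $b_j^{-1/3}$ of an atom of levers $1,\dots,j$. Its mass is at most $Cjb_j^{-1/3}$, and $\sum_jjb_j^{-1/12}$ is small when $b_1$ is large. By Markov's inequality and the earlier estimates, all of the following hold together with probability at least $1/2$:

- The defects sum to at most $C/L$.
- The sparse atoms have empirical mass at most $C/L$.
- Each $N_j$ has empirical mass at most $b_j^{-1/4}$.
- Every lever is well sampled.
- Equation 4.6 and the conclusion of proposition 1 hold.

We fix such a sample.

*Step 4: comparison.* Fix $j\le J$, $\lambda\le1$, and $Ab_j\le d\le\min\{Ab_{j+1},M/40\}$. Write $b,s,w$ for $b_j,s_j,w_j$. Note that $1/L$, $s^{-2}$, and $1/b$ are all at most $Cw$.

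By equations 4.3 and 4.6, $\epsilon_j^2|\hat f''|\le Cs^{-3/20}$ on the span of lever $j$. Suppose that $\hat f$ is nonnegative at the left atom of this lever. Then lemma 2 provides $g=\xi_rP_{b,u_r}$, with $r\in\{1,2\}$, whose addition gains at least $\gamma w/4$ on the lever. Take $W=s^{1/8}$. Equation 4.2 gives $W|g|\le Cs^{7/8}$ on $[0,1]$.

Let $V$ be the set of atoms of the levels $i\le j-20$. For $v\in V$, put $a_v=t_h$ if $v$ is the center of a lever, and $a_v=2f_c(v)\log s$ otherwise. Define
$$f_0=t^*U_b+\sum_{v\in V}(a_v-t^*)P_{b,v}.$$
Since $|V|\le Cb$, lemma 4 gives $\lambda\|f_0+Wg\|_d^2\le w$. By equation 4.2, at any $x\in[1/2,1]$ the peaks in $f_0+Wg$ centered farther than $b^{-1/3}$ from $x$ contribute at most $1/b$ in total.

We show that the right side of equation 4.1, with $E$ equal to lever $j$, is at most $Cw$. Each group of atoms is treated separately.

1. *Posts.* Outside $N_j$ we have $f_0+Wg=t^*+O(1/b)$, so these posts contribute at most their defects plus $C/b$. The posts in $N_j$ contribute at most $b^{-1/4}\exp(Cs^{7/8})\le Cw$.

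2. *Sparse atoms and levels with $|i-j|<20$.* These have empirical mass at most $Cw$. The comparison function, which is $f_0$ on $E$ and $f_0+Wg$ elsewhere, is bounded on them.

3. *Levels $i\ge j+20$.* Here $f_0+Wg=t^*+O(1/b)$. By equations 4.3 and 4.6, the oscillation of $\hat f$ on lever $i$ is at most
$$C\epsilon_ib_{j+1}s^{5/4}\le Cs^{1/2-(i-j-1)/20}\le C2^{j-i}.$$
So the loss of $\hat f$ there is at least the infimum over constants minus $Cw_i2^{j-i}$. These levels contribute at most their defects plus $Cw$.

4. *Levels $i\le j-20$.* From $b/b_i\ge\prod_{l=i}^{j-1}s_l^{1/20}$ we get $b\epsilon_i\ge c2^{j-i}s^{1/20}$. At an atom $v$ of level $i$, equation 4.2 then gives
$$|(f_0+Wg)(v)-a_v|\le C(b\epsilon_i)^{-4}\log s+C/b\le C2^{i-j}.$$
The noiseless atoms contribute at most $Cs^{-2}$ in total. The centers contribute at most their defects plus $C\sum_{i\le j}w_i2^{i-j}\le Cw$.

Equation 4.1 now gives $s^{1/8}\gamma w/4\le Cw$, which is false for large $b_1$. Hence the left atom of lever $j$ is misclassified, and $\Delta(\hat f)\ge\beta w\ge c/L$.

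These ranges of $d$ cover $[D,M/40]$, and proposition 1 covers all other degrees. ∎

## 5 Upper Bounds

We now show that these lower bounds are attained. In this section $\rho$ is any distribution on $X\times\{-1,1\}$ satisfying equation 2.2, and constants depend only on $\phi,n,\alpha,c_\alpha$. We keep Tong's regularization parameter
$$\lambda(d)=\Lambda^{-2d},\qquad\Lambda=e^{3(n+2)/2}.$$

The Bernstein polynomial $B_d(f_c)\in\mathcal H_d$ takes values in $[-1,1]$ on $X$. By propositions 2 and 3 and equation 3.1 of Tong (2016),
$$\|B_d(f_c)\|_d\le(1+4n)^{3d/2}\le\Lambda^d,\qquad\int_X|f_\rho|\,|B_d(f_c)-f_c|\,d\rho_X\le Cd^{-\alpha}. \tag{5.1}$$
By equation 4.1 of that paper, the ball of radius $r\ge1$ in $\mathcal H_d$ has, for $0<\varepsilon\le1$, a uniform $\varepsilon$-cover whose cardinality has logarithm at most
$$\binom{n+d}d\log\big(4\cdot2^{d/2}r/\varepsilon\big). \tag{5.2}$$

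We also need a polynomial that corrects wrong signs.

**Lemma 6.** *Let $H\ge1$, $0<\delta,t\le1$, and $N=\lceil C_0H/\delta\rceil$, where $C_0$ is a large absolute constant. There is a polynomial $\psi$ of degree at most $N$, with $[\psi]\le4^N$, such that $\eta(s)=\psi(s)-\max\{s,t\}$ satisfies*
$$|\eta(s)|\le\delta\quad(|s|\le H),\qquad \operatorname{sgn}(s)\,\eta(s)\ge-\delta\quad(s\in\mathbb R).$$

**Proof.** Jackson's theorem gives an integer $1\le N_0\le CH/\delta$ and a polynomial $\psi_0$ of degree at most $N_0$ within $\delta/2$ of $\max\{s,t\}$ on $[-2H,2H]$. It is bounded there by $3H$, so its Chebyshev expansion gives $[\psi_0]\le9H3^{N_0}$. Chebyshev's growth bound gives $|\psi_0(s)|\le3H(|s|/H)^{N_0}$ for $|s|\ge2H$.

Take $\psi(s)=\psi_0(s)+\frac\delta2(s/H)^{N_1}$, where $N_1$ is the least odd integer not below $N_0+\log_2(8H/\delta)$. The added term has the sign of $s$. Its modulus is at most $\delta/2$ for $|s|\le H$, and at least $|\psi_0(s)|+|s|$ for $|s|\ge2H$. All the claims follow. ∎

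Define degrees by $d_1=1$ and
$$d_{k+1}=4d_kN_k,\qquad N_k=\lceil C_0k^2H_k\rceil,$$
where $H_k=\log m$ for the exponential loss and $H_k=(2\Lambda)^{d_k}$ for any other loss. Let $k_m$ be the number of indices with $d_k\le m^{1/(2n+2)}$. Clearly $k_m\le1+\log m$. For $k\le k_m$, we have $d_{k+1}\le Cd_k\log^3m$ in the first case and $d_{k+1}\le e^{Cd_k}$ in the second. So for large $m$,
$$k_m\ge\frac{c\log m}{\log\log m}\ \text{ for the exponential loss},\qquad k_m\ge c\log^*m\ \text{ for every loss}. \tag{5.3}$$

Let $\omega(t)$ be the largest distance between $-\kappa$ and a subgradient of $\phi$ on $[-t,t]$. Since $\phi$ is convex and differentiable at zero, $\omega(t)\to0$ as $t\to0$.

**Proposition 5.** *Let $\phi$ be any loss, let $m\ge3$, and let $0<t\le1$ satisfy $\Psi(t)\le1$. Write $\omega=\omega(t)$ and $f_k=f_{\mathbf z,\lambda(d_k),d_k}$. Then*
$$\frac1{k_m}\sum_{k=1}^{k_m}\mathbb E\Delta(f_k)\le\frac C{tk_m}+\frac{2\omega}\kappa\,\rho_X\{\kappa|f_\rho|<2\omega\}. \tag{5.4}$$

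**Proof.** Let $F_k\in[0,1]$ be the minimum in equation 1.1 for the $k$th pair of parameters. We show that a large $\Delta(f_k)$ forces $F_{k+1}$ well below $F_k$.

Write $f,d,H,N$ for $f_k,d_k,H_k,N_k$. Let $\delta=k^{-2}$ and $\chi=(1+B_d(f_c))/2$. With $\psi$ from lemma 6, define
$$g_0=\chi\max\{f,t\}+(1-\chi)\min\{f,-t\},\qquad g=\chi\psi(f)-(1-\chi)\psi(-f).$$
Since $\|f\|_d\le\Lambda^d$, equations 2.3 and 5.1 give
$$\|g\|_{d_{k+1}}\le2\Lambda^d4^N\Lambda^{dN}\le\Lambda^{3dN}.$$
Thus $\lambda(d_{k+1})\|g\|_{d_{k+1}}^2\le\delta$.

At a sample point with $|f|\le H$, we have $|g-g_0|\le\delta$. Since $|f|\le(2\Lambda)^d$ on $X$, other sample points occur only for the exponential loss. At those points, $e^{-yf}\le m$ forces $y=\operatorname{sgn}f$, so $y(g-g_0)\ge-\delta$. In both cases, convexity gives
$$\phi\Big(\frac{yg}{1+\delta}\Big)\le\phi(yg_0)+\delta\,\phi\Big(\frac{y(g-g_0)}\delta\Big)\le\phi(yg_0)+\delta(1+\Psi(1)).$$

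Let $\tilde\phi=\min\{\phi,2\}$. This function is Lipschitz and agrees with $\phi$ on $[-t,t]$. Put
$$\Gamma_f(\mathbf x,y)=\tilde\phi(yf)-\chi\,\tilde\phi(y\max\{f,t\})-(1-\chi)\,\tilde\phi(y\min\{f,-t\}).$$
Each of $\max\{f,t\}$ and $\min\{f,-t\}$ equals either $f$ or $\pm t$. Together with convexity, this shows that $\Gamma_f\le\phi(yf)-\phi(yg_0)$. Using $g/(1+\delta)$ as a competitor, we obtain
$$F_{k+1}\le F_k-\frac1m\sum_{i=1}^m\Gamma_f(\mathbf x_i,y_i)+Ck^{-2}. \tag{5.5}$$

We next bound the mean of $\Gamma_f$. Fix $\mathbf x$ and assume by symmetry that $f_c(\mathbf x)=1$. Put $r=f_\rho(\mathbf x)$, $s=f(\mathbf x)$, and $\iota=\mathbf 1\{\kappa r<2\omega\}$. Define $\tilde\Phi$ as $\Phi_r$ with $\tilde\phi$ in place of $\phi$.

Since $\tilde\phi(s)+\tilde\phi(-s)\ge2$, we have $\tilde\Phi(s)\ge1-r+r\tilde\phi(s)$. In particular, $\tilde\Phi\ge1-r$ everywhere and $\tilde\Phi\ge1=\tilde\Phi(0)$ on $(-\infty,0]$. On $[-t,t]$, the slopes of $\tilde\Phi$ are within $\omega$ of $-\kappa r$. These facts give
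$$\tilde\Phi(s)-\tilde\Phi(\max\{s,t\})\ge\tfrac12\kappa tr\,\mathbf 1\{s\le0\}-t\omega\iota,$$
$$\tilde\Phi(s)-\tilde\Phi(\min\{s,-t\})\ge-(1+2\kappa)r-t\omega\iota.$$
The second difference enters $\mathbb E(\Gamma_f|\mathbf x)$ with weight $|B_d(f_c)-f_c|/2$. So equation 5.1 yields
$$\int\Gamma_f\,d\rho\ge\frac{\kappa t}2\Delta(f)-Cd^{-\alpha}-t\omega\,\rho_X\{\kappa|f_\rho|<2\omega\}. \tag{5.6}$$

Finally, $\Gamma_f$ is bounded by $2$ and is Lipschitz in $f(\mathbf x)$. Apply Hoeffding's inequality on the cover in equation 5.2, with radius $\Lambda^d$ and $\varepsilon=1/m$. For $k\le k_m$, the expected supremum over this ball of the difference between the empirical and true means of $\Gamma_f$ is at most
$$C\sqrt{d^n(d+\log m)/m}\le Cm^{-1/5}.$$

Combine this with equations 5.5 and 5.6, take expectations, and sum over $k\le k_m$. The differences $F_k-F_{k+1}$ sum to at most $1$. The quantities $\sum k^{-2}$, $\sum d_k^{-\alpha}$, and $k_mm^{-1/5}$ are bounded. Equation 5.4 follows. ∎

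## 6 Learning Rates

We can now state the exact rates.

**Theorem 2.** *Assume one of the following.*

*(a) The loss $\phi$ has polynomial growth and is not hinge-like, $h$ is admissible, and $r_m=1/\log^*m$.*

*(b) The loss is $\phi(t)=e^{-t}$, $h\in(0,1)$, and $r_m=\log\log m/\log m$.*

*Then there are $c,\tau>0$, depending only on $\phi$ and $h$, such that the following hold for all sufficiently large $m$.*

*(i) For some $\rho\in\mathcal S(h,\tau)$, with probability at least $1/2$,*
$$\Delta(f_{\mathbf z,\lambda,d})\ge c\,r_m\qquad\text{for all }d\ge1\text{ and }0<\lambda\le1.$$

*(ii) Draw $d$ uniformly from $\{d_1,\dots,d_{k_m}\}$, independently of the sample, and put $\lambda=e^{-3(n+2)d}$. If $|f_\rho|\ge h$ almost everywhere and $\rho$ satisfies equation 2.2, then*
$$\mathbb E\Delta(f_{\mathbf z,\lambda,d})\le C\,r_m,$$
*where $C$ depends only on $\phi,h,n,\alpha,c_\alpha$.*

**Proof.** Part (i) is propositions 3 and 4. For part (ii), fix $t$ in proposition 5 with $2\omega(t)\le\kappa h$. The last term of equation 5.4 then vanishes, and equation 5.3 gives the claim. ∎

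Thus $r_m$ is the optimal worst-case order over all ways of choosing $d$ and $\lambda\le1$, even with knowledge of $\rho$. This holds on $\mathcal S(h,\tau)$, and on the class in part (ii) whenever $c_\alpha\ge(\alpha/(e\tau^2))^\alpha$. The order depends on neither $\alpha$ nor $n$. A random degree attains it, whereas by theorem 1 no prescribed sequence of parameters attains any rate.

By lemma 1, case (a) includes the least squares, squared hinge, and normalized logistic losses for every $h\in(0,1)$. To guarantee expected excess error $\varepsilon$ on these classes, such losses need a sample size that is a tower of exponentials of height $\Theta(1/\varepsilon)$. The exponential loss needs $\exp(\Theta(\varepsilon^{-1}\log\varepsilon^{-1}))$ samples. For the hinge loss, polynomially many suffice.

Suppose now that the bound $|f_\rho|\ge h$ is weakened to equation 2.1 with finite $q$ and $\hat c_q\ge h^{-q}$. The lower bound $c\,r_m$ remains valid. If $\phi'$ is Lipschitz near zero, taking $t=k_m^{-1/(q+2)}$ in equation 5.4 gives the upper bound $Cr_m^{(q+1)/(q+2)}$. We have not determined the exact power of $r_m$ in that case.

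Two further limitations should be noted. Unlike theorem 1, the lower bound in theorem 2 does not cover $\lambda>1$. Also, our examples depend on $m$, so they rule out uniform bounds such as equation 1.2 but not faster convergence for a fixed distribution.
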